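# A Short Proof of the Performance Guarantee for Parameter Estimation via K-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a sparse signal can be estimated by correlating the signal with a parametric dictionary and applying $K$-median clustering to the result. Mo and Duarte bounded the error of this method under conditions on the parameter separation, the distance to the ends of the parameter range, and the dynamic range. We derive their bound, with the same conditions and constants, from one inequality obtained by integrating the correlation function against a sign function. The argument treats all clusters and both directions of error at once, and it allows complex coefficients and correlations. The original proof assumes that the centroids are already close to the true parameters, although the original statement omits this. We make the requirement explicit and weaken it. We also show that the statement is false without it, and that a greedy initialization satisfies it when the separation is larger by a constant factor.

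**Keywords:** parameter estimation; parametric dictionary; $K$-median clustering; Lloyd iteration; earth mover's distance

## 1. Introduction

In time delay and frequency estimation, one observes a combination of $K$ members of a known signal family and seeks their parameters. Correlating the observation with a parametric dictionary (PD) gives a *proxy*, which contains one bump for each parameter. Mo and Duarte [1] locate the bumps by $K$-median clustering. Their main guarantee [1, Theorem 2] gives conditions under which the total error is at most $K\sigma$, for a prescribed $\sigma>0$.

The guarantee has a simple explanation. A symmetric bump has its median at its center. Within a cluster, the median can be displaced only by the tails that this bump loses and the tails that the other bumps contribute. It suffices to add up these tails.

### 1.1. Prior Work

Indyk and Price [2] connected $K$-median clustering to sparse approximation in the earth mover's distance (EMD). The only proof of the estimation guarantee that we know is [1, Appendix B]. It expands the balance equation of a cluster into three sums of cumulative correlations, splits the sums by index, and estimates the pieces from above and below. Interior and extreme clusters require separate calculations. The coefficients are treated as positive, and the bound $|\hat\theta_k-\theta_k|\le\sigma$ is used to locate the cluster boundaries. The calculation is therefore a local one: it concerns centroids that are already within $\sigma$ of the parameters.

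We start from the same balance equation, but use it as in Huber's analysis of the median of a contaminated symmetric distribution [3]. Guarantees for Lloyd-type iterations from a suitable initialization appear in [4–6], and incorrect local solutions for well-separated mixtures are studied in [7]. Our counterexample uses the known tendency of clustering to split a heavy component; see, e.g., [8]. Our greedy initialization is the band-excluded matched thresholding of Fannjiang and Liao [9]. No result from these works is needed in our proofs.

### 1.2. Contribution

Our main contribution is the short proof in Appendix A. It keeps the signal conditions and the error bound of [1, Theorem 2], and it covers every configuration of centroids covered by the original argument. It also shows that an accurate fixed point exists, which the original argument leaves open.

Read literally, [1, Theorem 2] claims the bound for every random initialization. We do not prove that claim, because it is false. One example shows that random initialization can fail, that global minimization of the clustering cost can fail, and that our initialization radius cannot be enlarged in general.

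### 1.3. Organization

Section 2 fixes the model and the algorithm. Section 3 states the guarantee and examines the initialization, and Section 4 concludes. The proofs are in the appendices. Appendix A alone proves the main theorem.

## 2. Background

### 2.1. Parametric Dictionaries and Correlation Functions

As in [1, Theorem 2 and Appendix B], we work in the limit of vanishing sampling interval, so that the PD $\{\psi(\omega)\}$ is indexed by an interval $\Theta=[\theta_{\min},\theta_{\max}]$. The signal and its proxy are
$$
x=\sum_{i=1}^K c_i\psi(\theta_i),\qquad v(\omega)=\psi(\omega)^Hx,
$$
where $\theta_1<\dots<\theta_K$ lie in $\Theta$ and the $c_i$ are nonzero complex numbers.

We assume that $|\psi(\omega)^H\psi(\omega')|=\lambda(\omega-\omega')$. The correlation function $\lambda$ is even, is integrable on $\mathbb R$, and has positive mass in every neighborhood of the origin. Writing $\lambda_i(\omega)=\lambda(\omega-\theta_i)$, the triangle inequality gives
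$$
\Bigl|\lambda_k-\frac{|v|}{|c_k|}\Bigr|\le\sum_{i\ne k}\frac{|c_i|}{|c_k|}\lambda_i\qquad\text{on }\Theta. \tag{1}
$$

The cumulative correlation is $\Lambda(u)=\int_{-\infty}^u\lambda$, and $\Lambda^{-1}(y)$ denotes the least preimage of $y$. Rescaling the PD affects neither the algorithm nor the conditions of [1], so we normalize $\Lambda(\infty)=2\Lambda(0)=1$. Define
$$
T(u)=1-\Lambda(u),\qquad P(u)=2\Lambda(u)-1=\frac{\Lambda(u)}{\Lambda(0)}-1 .
$$
For $u\ge0$, $T(u)$ is the mass of either tail of $\lambda$ beyond distance $u$, and $P(u)$ is the mass of $[-u,u]$. The function $T$ is nonincreasing. The function $P$ is odd, nondecreasing, and positive on $(0,\infty)$.

### 2.2. K-Median Clustering

Centroids $q_1<\dots<q_K$ in $\Theta$ have cost
$$
J(q)=\int_\Theta\min_k|\omega-q_k|\,|v(\omega)|\,d\omega .
$$
This is the least EMD from $|v|$ to a measure of equal mass supported on the centroids. The iteration of [1] is as follows.

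**Algorithm 1.** Starting from initial centroids $q$, repeat these two steps until $q$ stops changing or an iteration limit is reached.

1. Cut $\Theta$ at the midpoints $(q_k+q_{k+1})/2$ into intervals $C_1,\dots,C_K$.
2. Replace each $q_k$ by a weighted median of $C_k$, that is, a point $q_k'\in C_k$ with
$$
\int_{C_k}\operatorname{sign}(q_k'-\omega)\,|v(\omega)|\,d\omega=0. \tag{2}
$$

The medians are exactly the minimizers of $y\mapsto\int_{C_k}|\omega-y|\,|v(\omega)|\,d\omega$ on $C_k$. A centroid that is already a median is kept, and other ties are broken arbitrarily.

The parameter estimation error of the output $\hat\theta$ is
$$
\operatorname{PEE}(\theta,\hat\theta)=\min_\pi\sum_{k=1}^K|\theta_k-\hat\theta_{\pi(k)}|\le K\|\hat\theta-\theta\|_\infty,
$$
where $\pi$ ranges over permutations.

## 3. Guarantees for the Clustering Method

### 3.1. Performance Analysis

Three quantities from [1] describe the signal.

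- *Minimum separation:* $\zeta=\min_{i\ne j}|\theta_i-\theta_j|$.
- *Off-bound distance:* $\epsilon=\min\{\theta_1-\theta_{\min},\ \theta_{\max}-\theta_K\}$.
- *Dynamic range:* $r=\max_{i,j}|c_i|/|c_j|$.

For an allowed error $\sigma>0$, put
$$
m=(K-1)r,\qquad h=\Lambda^{-1}\Bigl(1-\frac{P(\sigma)}{2m+1}\Bigr).
$$
If $K\ge2$, then $T(h)\le1/3$, so $h>0$. If $K=1$, separation plays no role, and we set $\zeta=\infty$ and $h=0$. Our main result is proven in Appendix A.

**Theorem 1.** *Suppose that*
$$
\zeta\ge2h+2\sigma\qquad\text{and}\qquad\epsilon\ge\Lambda^{-1}\Bigl(1-\frac{P(\sigma)}{2Kr}\Bigr). \tag{3}
$$

*(i) Start Algorithm 1 at any $q$ with $\|q-\theta\|_\infty\le\zeta/2-h$; this includes every $q$ with $\|q-\theta\|_\infty\le\sigma$. Then every subsequent iterate $\hat\theta$, and in particular the output, satisfies $\|\hat\theta-\theta\|_\infty<\sigma$. Hence*
$$
\operatorname{PEE}(\theta,\hat\theta)\le K\sigma .
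$$

*(ii) The cost $J$ has a local minimizer that is a fixed point of Algorithm 1 and satisfies the same bounds.*

The conditions (3) are exactly those of [1, Theorem 2], written with $2\Lambda(0)=1$. They have some slack: the proof works with the denominators $2m+1$ and $2Kr$ replaced by any number larger than $m+1$.

### 3.2. Effect of Initialization

The next result, proven in Appendix B, shows that Theorem 1(i) needs its restriction on the starting point. The correlation function used is that of time delay estimation with a rectangular pulse.

**Theorem 2.** *Fix $0<\eta\le1/2$ and $r>\max\{30,\,2/\eta^2\}$. Let*
$$
\lambda(\omega)=\max\{1-|\omega|,0\},\quad \Theta=[-4,1],\quad \theta=(-3,0),\quad v=\lambda_1+r\lambda_2,\quad \sigma=1/2 .
$$
*Then (3) holds, but $\operatorname{PEE}(\theta,\hat\theta)>K\sigma$ in both of the following cases:*

*(i) $\hat\theta$ is any iterate of Algorithm 1 after a start with $(q_1+q_2)/2\ge-1+\eta$;*

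*(ii) $\hat\theta$ is any global minimizer of $J$.*

Two independent uniform points of $\Theta$ have midpoint at least $-1/2$ with probability $9/50$. The random initialization of [1] therefore fails with at least this probability.

Case (i) also includes the start $q_k=\theta_k+\sigma+\eta$. Since $\sigma\le\zeta/2-h$ and $\eta$ can be arbitrarily small, the radius in Theorem 1(i) cannot be multiplied by any constant larger than one.

### 3.3. Initialization from the Proxy

With less than three times the separation required in (3), a valid start can be computed from the proxy. Appendix C proves the following result.

**Theorem 3.** *Let $K\ge2$, let $v$ be continuous, and let $\lambda$ be nonincreasing on $[0,\infty)$. Assume (3) and $\zeta\ge4h+6\sigma$. Choose $K$ points in turn, each maximizing $|v|$ among the points of $\Theta$ at distance at least $3h+4\sigma$ from those already chosen. Started from these points, Algorithm 1 satisfies $\operatorname{PEE}(\theta,\hat\theta)\le K\sigma$ from its first update onward.*

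## 4. Discussion and Conclusions

The guarantee of Mo and Duarte reduces to a count of tails. The two tails lost by a cluster's own component pull its median in opposite directions, so together they count as at most one. Each of the other $K-1$ components contributes at most one tail, with relative weight at most $r$. The resulting factor $1+(K-1)r$ is the same for every cluster and does not depend on the phases of the coefficients.

We have not treated the thresholded proxy of [1, Theorem 3]. Nor have we used [1, Theorem 1], which asserts that $\operatorname{PEE}\le(\Delta/c_{\min})\operatorname{EMD}$ for $K$-sparse vectors on a grid of step $\Delta$ with smallest nonzero magnitude $c_{\min}$. That assertion needs further hypotheses: the vectors $(2,0,0,0,1,1)$ and $(1,1,0,0,0,2)$ have $c_{\min}=1$, $\operatorname{EMD}=2$ and $\operatorname{PEE}=3\Delta$.

## Appendix A. Proof of Theorem 1

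*Part (i).* Let $\|q-\theta\|_\infty\le\zeta/2-h$. Put $d=\min\{h,\epsilon\}$, or $d=\epsilon$ if $K=1$. The definition of $h$ and (3) give
$$
(m+1)\,T(d)<P(\sigma), \tag{4}
$$
because $2Kr>m+1$, and $2m+1>m+1$ when $K\ge2$.

The cut $(q_i+q_{i+1})/2$ is within $\zeta/2-h$ of $(\theta_i+\theta_{i+1})/2$, so it lies in $[\theta_i+h,\theta_{i+1}-h]$. Thus every cluster $C_i$ contains $[\theta_i-d,\theta_i+d]$. In particular,
$$
\lambda_i\text{ has mass at most }T(d)\text{ on each side of }C_i. \tag{5}
$$

Fix $k$ and let $s(\omega)=\operatorname{sign}(q_k'-\omega)$. By the definition of $P$ and the balance equation (2),
$$
P(q_k'-\theta_k)=\int_{\mathbb R}s\lambda_k
=\int_{\mathbb R\setminus C_k}s\lambda_k+\int_{C_k}s\Bigl(\lambda_k-\frac{|v|}{|c_k|}\Bigr).
$$
The first term on the right is the mass of $\lambda_k$ to the left of $C_k$ minus its mass to the right. By (5), its absolute value is at most $T(d)$.

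By (1), the second term has absolute value at most $r\sum_{i\ne k}\int_{C_k}\lambda_i$. Since $C_k$ lies on one side of each other cluster $C_i$, (5) bounds this by $mT(d)$. Together with (4), we obtain
$$
P\bigl(|q_k'-\theta_k|\bigr)\le(m+1)\,T(d)<P(\sigma).
$$
As $P$ is nondecreasing, $|q_k'-\theta_k|<\sigma$ for every $k$. Since $\sigma\le\zeta/2-h$, the same argument applies to each later update.

*Part (ii).* Let $q$ minimize the continuous function $J$ on the compact set $B=\{q\in\Theta^K:\|q-\theta\|_\infty\le\sigma\}$. Its update $q'$ lies in $B$ by (i). If some $q_k$ were not a median of $C_k$, we would have
$$
J(q')\le\sum_k\int_{C_k}|\omega-q_k'|\,|v(\omega)|\,d\omega<J(q),
$$
a contradiction. Hence $q'=q$, and (i) gives $\|q-\theta\|_\infty<\sigma$. So $B$ is a neighborhood of $q$ in $\Theta^K$, and $q$ is a local minimizer. ∎

## Appendix B. Proof of Theorem 2

Here $\zeta=3$, $\epsilon=1$ and $K\sigma=1$. Since $\Lambda^{-1}(y)<1$ for $0<y<1$, both conditions in (3) hold.

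*Case (i).* Suppose that the cut $b=(q_1+q_2)/2$ is at least $-1+\eta$. The first cluster has mass $1$ to the left of $-1$ and mass at least $r\eta^2/2>1$ to the right of $-1$. Hence $q_1'>-1$.

The second cluster carries the weight $r\lambda$ restricted to $[b,1]$, so $q_2'\ge0$. The new cut therefore exceeds $-1/2\ge-1+\eta$. By induction, both centroids exceed $-1$ after every update. The one matched to $\theta_1=-3$ has error larger than $2$.

*Case (ii).* If $\operatorname{PEE}(\theta,q)\le1$, then $q_1+q_2\le-2$, so $[-1,1]\subseteq C_2$. Consequently,
$$
J(q)\ge r\int|\omega-q_2|\,\lambda(\omega)\,d\omega\ge r\int|\omega|\,\lambda(\omega)\,d\omega=\frac r3 .
$$
On the other hand,
$$
J\bigl(-\tfrac12,\tfrac12\bigr)=\frac52+2r\int_0^1\bigl|\omega-\tfrac12\bigr|(1-\omega)\,d\omega=\frac52+\frac r4<\frac r3,
$$
because $r>30$. Thus $q$ is not a global minimizer. ∎

## Appendix C. Proof of Theorem 3

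We compare proxy values as in the proof of [9, Theorem 3]. Put
$$
\delta=h+2\sigma,\qquad\beta=\frac{\lambda(0)}{2m+1},\qquad A=\sum_i|c_i|,
$$
and note that $A\le(m+1)|c_k|$ for every $k$. For $u>\delta$, monotonicity of $\lambda$ gives
$$
\lambda(u)\le\frac{T(h)}{u-h}<\frac{P(\sigma)}{2\sigma(2m+1)}\le\beta .
$$
Hence $|v(\omega)|<A\beta$ whenever $\omega$ is farther than $\delta$ from all the parameters. At a parameter, (1) and $\zeta>\delta$ give
$$
|v(\theta_k)|\ge|c_k|\lambda(0)-(A-|c_k|)\beta=\bigl(2(m+1)|c_k|-A\bigr)\beta\ge A\beta .
$$
So, as long as some parameter is still eligible for selection, the selected point lies within $\delta$ of a parameter.

The exclusion radius satisfies $2\delta<3h+4\sigma\le\zeta-\delta$. A point selected within $\delta$ of $\theta_k$ therefore excludes all of $[\theta_k-\delta,\theta_k+\delta]$ and excludes no other parameter. By induction, the $K$ selected points lie within $\delta$ of $K$ distinct parameters. After sorting, they satisfy $\|q-\theta\|_\infty\le\delta\le\zeta/2-h$, and Theorem 1(i) applies. ∎
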